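\documentclass{article}

\usepackage{amssymb,amsmath,enumerate,amsfonts,amsthm,bm}
\usepackage{algorithm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\numberwithin{equation}{section}
\allowdisplaybreaks[4]

\def\R{{\mathbb{R}}}
\def\E{{\mathbb{E}}}
\def\Prob{{\mathbb{P}}}
\def\eps{\varepsilon}
\def\tO{\widetilde O}
\def\sgn{\mathop{\rm sign}}
\def\argmin{\mathop{\rm arg\,min}}
\def\Alg{{\sf ManPPA}_{\rm rw}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\begin{center}
\large{\bf Exact recovery of a planted sparse vector by the reweighted manifold proximal point algorithm from a random initial point}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vspace{3mm}

{\footnotesize
\noindent{\bf Abstract:} The manifold proximal point algorithm (ManPPA) and its reweighted variant were designed to find a sparse vector in a subspace, but their global guarantees only concern convergence to some stationary point. We prove that they find the sparse vector. Let a vector with a constant fraction of nonzero entries be planted in a random $n$-dimensional subspace of $\R^p$. If $p\ge n^3\,{\rm polylog}\,p$, then with high probability one run from a uniformly random point returns this vector exactly, after finitely many iterations. The previous guarantee for this formulation requires $p\ge Cn^4\log n$, $p$ runs and a rounding step. We also find the limit law of the number of iterations and its dependence on the concave penalty. If the terms of the objective are additionally weighted by their leverage scores, then $p\ge n^2\,{\rm polylog}\,p$ suffices. Up to logarithms, this is the conjectured threshold for all polynomial-time algorithms. The main tool is a stability theorem for the flow of a discontinuous empirical subgradient field.
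}

\vspace{3mm}
\hrule

\section{Introduction}

Finding a sparse vector in a subspace is a basic step in dictionary learning and in robust subspace recovery. If the rows of $Y\in\R^{n\times p}$ span the subspace, the standard formulation \cite{QSW} is
\begin{equation}\label{P1}
\min_{x\in\R^n}\ \|Y^Tx\|_1\quad{\rm s.t.}\quad\|x\|=1.
\end{equation}
Chen, Deng, Ma and So \cite{CDMS} introduced ManPPA for \eqref{P1}. Yu, Zeng and Pong \cite{YZP} replaced the absolute value by a concave penalty $\phi$ and proposed a reweighted version, $\Alg$. They proved that it converges under Kurdyka-{\L}ojasiewicz assumptions, and that for \eqref{P1} it terminates if its limit lies in a set of weak sharp minima. Chen, Pan and Qi \cite{CPQ} have since removed this last hypothesis. These results do not say whether the limit is the sparse vector, or how long it takes to reach it. The first question cannot be settled by inspecting the expected objective, because nonsmooth empirical objectives can have spurious sharp minima even when their expectations have none \cite{WDJ}.

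The reference result on recovery is due to Qu, Sun and Wright \cite{QSW}. They plant a vector with a small constant fraction of nonzero entries in a random subspace. They run an alternating method on a smoothed form of \eqref{P1} from $p$ initial points, round by linear programming, and obtain exact recovery when $p\ge Cn^4\log n$. The same exponent appears in the analysis of the subgradient method for orthogonal dictionary learning \cite{BJS}. It marks the limit of arguments based on uniform convergence. At a random point the expected Riemannian gradient has norm about $n^{-3/2}$, while the sampling error has norm about $\sqrt{n/p}$. So the error dominates unless $p\ge n^4$.

Here we go below this barrier. We normalize $YY^T=pI$, denote the columns of $Y$ by ${\bm y}_i$, and consider
\begin{equation}\label{P0}
\min_{\|x\|=1}\ f(x):=\sum_{i=1}^p\omega_i\,\phi(|[Y^Tx]_i|),\qquad\omega_i:=W\big(\vartheta(\|{\bm y}_i\|^2-n)\big),
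\end{equation}
where $\vartheta\ge0$ and $W(s)$ is the point of $[\frac12,\frac32]$ closest to $1-s$. For $\vartheta=0$ this is the model of \cite{YZP}. Our main result, Theorem~\ref{main}, shows that one run of $\Alg$ from a uniformly random point terminates exactly at the planted vector, with probability tending to one, in two regimes.
\begin{enumerate}[(I)]
\item For $\vartheta=0$, it suffices that $p\ge n^3\,{\rm polylog}\,p$. The number of iterations divided by $n$ converges in law to an explicit multiple of $Z^{-2}$, where $Z$ is standard normal.
\item For $\vartheta=1/(\sqrt n\log p)$ and a smaller stepsize, it suffices that $p\ge n^2\,{\rm polylog}\,p$.
\end{enumerate}
The theorem covers Bernoulli-Gaussian vectors of any fixed density below $1$, with any concave penalty that has a Lipschitz derivative. This includes the $\ell_1$, SCAD, MCP and log penalties. With the $\ell_1$ penalty, it also covers the Bernoulli vectors of \cite{QSW} at any fixed density below $1/3$.

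To our knowledge, these are the first global recovery guarantees for ManPPA in this model. The exponent $3$ in (I) is the one known for online stochastic gradient descent on smooth losses with a quartic signal \cite{BGJ}. We do not prove that it is necessary for $\Alg$. The exponent $2$ in (II) is already attained by spectral methods \cite{HSSS,MW}, and the low-degree lower bound in \cite{MW} is evidence that no polynomial-time algorithm improves it for Bernoulli-Gaussian vectors. What is new in (II) is that a descent method for the nonsmooth problem attains it without a spectral initialization. The idea of weighting by leverage scores is taken from \cite{HSSS}. See \cite{DNGL} for a related way of strengthening the signal in online methods.

In both regimes, the sampling error at the initial point can exceed the signal by a factor of almost $\sqrt n$. For smooth problems, this situation is handled by comparing the iterates with an auxiliary sequence that is independent of part of the data, as in \cite{CCFM}. That comparison rests on a Lipschitz bound for the sampling error. Our sampling error is discontinuous, and at the relevant scales it is only H\"older continuous with exponent $1/2$. We show that its \emph{time integral} is nevertheless Lipschitz around a solution of its own flow. Averaging along curves is a known source of regularity for differential equations \cite{Davie,CG}, and our Lemma~\ref{sewing} is a borderline case of the nonlinear Young integration in \cite{CG}.\footnote{We also recall, without a reference at hand, recent work of Colombo, Hess-Childs and Rowan on random H\"older vector fields, in which the coarse scales sweep a trajectory across the fine ones.} The difficulty here is that the curve depends on the very data that are to be averaged. We overcome it by revealing one Gaussian coordinate of each data point gradually, and constructing the curve one scale at a time.

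Section~\ref{sec2} contains the model, some basic estimates and the algorithm. The stability theorem is proved in Section~\ref{sec3} and applied to $\Alg$ in Section~\ref{sec4}.

\section{Preliminaries}\label{sec2}

We write $\|\cdot\|$ for Euclidean and operator norms, $B(x,r)$ for closed balls, and $D$ for differentiation in $x$. We set $P_x=I-xx^T$ and $\Pi=I-e_1e_1^T$. The \emph{equator} is the set of unit vectors orthogonal to $e_1$. The area of the parallelogram spanned by $x$ and $x'$ is $\|x\wedge x'\|$. The letter $Z$ denotes a standard normal variable independent of everything else.

The penalty $\phi:\R_+\to\R_+$ is concave with $\phi(0)=0$. Its derivative is Lipschitz on $\R_+$, and $\ell:=\phi'(0)>0$. Thus $0\le\phi'\le\ell$. With $\sgn(0)=0$, put
\[
\psi(z)=\phi'(|z|)\sgn(z),\qquad\lambda_0=\E[Z\psi(Z)]>0.
\]
Note that $\psi-\ell\sgn$ is Lipschitz.

\begin{definition}[Planted model]\label{model}
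Let $V$ be a symmetric sub-Gaussian variable with $\E V^2=1$, $\E V^4>3$ and $\Prob(V=0)>0$. Let $A\in\R^{n\times p}$ have independent entries. Those of its first row $v^T$ are distributed as $V$, and the others are standard normal. We observe any $Y$ that has the same row space as $A$ and satisfies $YY^T=pI$. We let $x^*$ be the unit vector for which $Y^Tx^*$ is a positive multiple of $v$.
\end{definition}

\begin{definition}[Admissible pair]
Let ${\cal E}(m)=\E\,\phi(|mV+\sqrt{1-m^2}Z|)$. The pair $(V,\phi)$ is \emph{admissible} if ${\cal E}'<0$ on $(0,1)$ and
\begin{equation}\label{kappa}
\kappa:=\tfrac16(\E V^4-3)\,\E\big[\phi'(|Z|)(3|Z|-|Z|^3)\big]>0.
\end{equation}
\end{definition}

The function ${\cal E}$ is even, and it is smooth on $(-1,1)$ because of the Gaussian term. By Mehler's formula, its $k$th Taylor coefficient at $0$ is $\E[{\rm He}_k(V)]\,\E[\phi(|Z|){\rm He}_k(Z)]/k!$, where ${\rm He}_k$ is the $k$th Hermite polynomial. One integration by parts then gives
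\begin{equation}\label{Eexp}
{\cal E}'(m)=-\kappa m^3+O(m^5).
\end{equation}

\begin{lemma}\label{examples}
The pair $(V,\phi)$ is admissible in each of the following cases.
\begin{enumerate}[{\rm (i)}]
\item $V$ is $0$ with probability $1-\theta$ and $N(0,1/\theta)$ otherwise, where $\theta\in(0,1)$, and $\phi$ is arbitrary.
\item $V$ is $0$ with probability $1-\theta$ and $\pm\theta^{-1/2}$ otherwise, where $\theta\in(0,1/3)$, and $\phi(s)=s$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), let $\Psi(s)=\E\,\phi(\sqrt s|Z|)$. The function $\sqrt s\,\Psi'(s)=\frac12\E[|Z|\phi'(\sqrt s|Z|)]$ is positive and nonincreasing, so $\Psi''<0$. Conditioning on whether $V=0$, we find
\[
{\cal E}'(m)=2m(1-\theta)\big[\Psi'(1-m^2+m^2/\theta)-\Psi'(1-m^2)\big].
\]
For (ii), let $r=m/\sqrt{\theta(1-m^2)}$. Then
\begin{align*}
{\cal E}'(m)&=\sqrt{2\theta/\pi}\;r\Big[\int_0^1e^{-r^2s^2/2}ds-1+\theta-\theta e^{-r^2/2}\Big]\\
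&\le\sqrt{2\theta/\pi}\;r\,(\theta-\tfrac13)(1-e^{-r^2/2}),
\end{align*}
because $e^{-r^2s^2/2}\le1-s^2+s^2e^{-r^2/2}$ by convexity. In both cases ${\cal E}'<0$ on $(0,1)$ and $\lim_{m\downarrow0}{\cal E}'(m)/m^3<0$. Hence $\kappa>0$ by \eqref{Eexp}.
\end{proof}

Changing the signs of columns of $Y$ affects neither \eqref{P0} nor the algorithm. So case (ii) also covers planted vectors with entries in $\{0,\theta^{-1/2}\}$.

From now on we fix an admissible pair and let $n\to\infty$. We write the stepsize as $t=\tau/p$ and set
\[
L=\log p,\qquad\eps=\sqrt{n/p},\qquad\beta=\big(1/\tau+\ell\sqrt{2/\pi}\big)^{-1}.
\]
For a large constant $C_*$, our two regimes are
\begin{equation}\label{regimes}
\begin{array}{llll}
{\rm (I)}&\vartheta=0,&\tau>0\ {\rm fixed},&p\ge n^3L^{C_*};\\
{\rm (II)}&\vartheta=1/(L\sqrt n),&\tau=n^{-1/2},&p\ge n^2L^{C_*}.
\end{array}
\end{equation}
In both of them
\begin{equation}\label{small}
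\eps\le p^{-1/4},\qquad\vartheta+\eps+\sqrt{\tau\eps}=O(n^{-1/2}).
\end{equation}
Constants may depend on $(V,\phi)$, on the fixed $\tau$ in (I), and on a fixed $\eta>0$ where one appears. We write $a\lesssim b$ or $a=\tO(b)$ if $\|a\|\le L^Cb$ for such a constant $C$. These constants never depend on $C_*$ or on the exponent $C_\delta$ of Section~\ref{sec3}. We choose $C_\delta$ after them, and $C_*$ last. ``With high probability'' (w.h.p.) means with probability $1-o(1)$.

We next describe the expected subgradient. For a column $a$ of $A$, define
\begin{align*}
\bar G(\xi,\xi')&=\E\big[(1-\vartheta(\|a\|^2-n))\,\phi'(|\ip a\xi|)\sgn(\ip a{\xi'})\,a\big],\\
b(m)&=\kappa m^3+\vartheta\lambda_0(\E V^4-3)\,m.
\end{align*}

\begin{lemma}\label{pop}
Let $w,w'$ be unit vectors, $m=w_1$, $r=\|w'-w\|$ and $\alpha\in[\frac12,2]$.
\begin{enumerate}[{\rm (i)}]
\item If $\|\Pi w\|\ge\eta$, then $\bar G(\alpha w,w')=\bar G(w,w)+O(|\alpha-1|+r^{1/3})$ and $\|P_w\bar G(w,w)\|=|{\cal E}'(m)|\,\|\Pi w\|+O(\vartheta)$.
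\item If $|m|,r\le\frac14$, then $\ip{\bar G(\alpha w,w')}w=\lambda_0+O(|m|+\vartheta+|\alpha-1|+r)$ and
\begin{align*}
P_w\bar G(\alpha w,w')={}&-b(m)e_1+\ell\sqrt{2/\pi}\,(w'-w)\\
&+O\big(|m\,b(m)|+|m||\alpha-1|+r(|m|+\vartheta+\sqrt r)\big).
\end{align*}
\end{enumerate}
\end{lemma}
\begin{proof}
We have $\bar G(x,x)=\nabla U(x)$, where
\[
U(x)=\E\big[(1-\vartheta(V^2+Z^2-2))\,\phi(|x_1V+\|\Pi x\|Z|)\big].
\]
This is a smooth function of $(x_1,\|\Pi x\|)$ for $\Pi x\ne0$. It is even in $x_1$, and the bounds on its derivatives do not depend on $n$. On the sphere it has the form ${\cal E}(m)-\vartheta{\cal H}(m)$. With $F=\phi(|\cdot|)$ differentiated in the sense of distributions, Gaussian integration by parts gives
\[
{\cal H}''(0)=\E\big[(V^2+Z^2-2)(V^2F''(Z)-ZF'(Z))\big]=(\E V^4-1)\lambda_0-2\lambda_0.
\]
Together with \eqref{Eexp}, this shows that ${\cal E}'-\vartheta{\cal H}'=-b(m)(1+O(m^2))$ for $|m|\le\frac14$. Moreover, $P_w\nabla U(\alpha w)$ equals $e_1-mw$ times a smooth function of $(\alpha,m)$. That function is odd in $m$ and equals ${\cal E}'-\vartheta{\cal H}'$ at $\alpha=1$. All the assertions follow when $r=0$.

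For general $r$, the signs of $\ip aw$ and $\ip a{w'}$ can differ only on the event $\{|\ip aw|\le|\ip a{w'-w}|\}$. The density of $\ip aw$ is bounded, so Chebyshev's inequality at level $r^{2/3}$ shows that this event has probability $O(r^{2/3})$. The Cauchy-Schwarz inequality now gives (i).

On the same event, $\phi'(\alpha|\ip aw|)=\ell+O(|\ip a{w'-w}|)$. By H\"older's inequality,
\[
\bar G(\alpha w,w')-\bar G(\alpha w,w)=\ell\big(\nabla U_1(w')-\nabla U_1(w)\big)+O(r^{3/2}),
\]
where $U_1$ is the function $U$ for $\phi(s)=s$. The Hessian of $U_1$ at a point $x$ of the equator is $\sqrt{2/\pi}P_x+O(\vartheta)$. Taylor's formula gives (ii).
\end{proof}

We now fix coordinates. Let $\Sigma=AA^T/p$. The initial point $x^0$ will be uniform on the sphere and independent of $(A,Y)$, and the algorithm is equivariant under rotations. We may therefore assume that $Y=\Sigma^{-1/2}A$. By symmetry we may also assume $x^0_1>0$. We condition on $x^0$ and put $o=\Pi x^0/\|\Pi x^0\|$. The columns of $A$ can then be written as
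\[
a_i=v_ie_1+B_i(1)\,o+g_i,
\]
where the $g_i$ are standard Gaussian vectors in $\{e_1,o\}^\perp$, the $B_i$ are standard Brownian motions, and all these objects are independent. For $j\ge0$, let
\[
\sigma_j=2^{-j-1},\qquad a_i^j=v_ie_1+B_i(1-\sigma_j^2)\,o+g_i.
\]
Let $A^j$ have columns $a_i^j$, and let ${\cal F}_j$ be generated by $A^0,\dots,A^j$. Define $J=O(L)$ by $\eps\le\sigma_J<2\eps$. Then $\sigma_{2J+1}=\sigma_J^2$.

We will often use a \emph{net argument}. Suppose an estimate depends on $O(n)$ bounded real parameters, and for each value of them it fails with probability at most $p^{-C'n}$, where $C'$ can be taken arbitrarily large. Then w.h.p.\ it holds on a net whose mesh is any fixed negative power of $p$. It extends to all values of the parameters if the quantity being estimated is $p^{O(1)}$-Lipschitz in them.

\begin{lemma}\label{data}
W.h.p., $\|\Sigma-I\|\lesssim\eps$, and the following statements hold for $A$ and, with $a_i^j$ in place of $a_i$, for each of $A^0,\dots,A^{2J+1}$.
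\begin{enumerate}[{\rm (i)}]
\item $\|A\|\le2\sqrt p$. For every unit vector $q$, fewer than $n$ indices satisfy $|\ip{a_i}q|>C\sqrt L$, and $\sum_{i\in S}(1+|\ip{a_i}q|)^2\lesssim n$ whenever $|S|\lesssim n$.
\item For all $x,x'\in B(0,2)$ and $r\ge1/p$,
\begin{align*}
\#\{i:|\ip{a_i}x|\le r\}&\lesssim n+pr/\|\Pi x\|,\\
\#\{i:|\ip{a_i}x|\le r,\ |\ip{a_i}{x'}|\le r\}&\lesssim n+pr^2/\|\Pi x\wedge\Pi x'\|.
\end{align*}
\end{enumerate}
\end{lemma}
\begin{proof}
If an $n\times k$ matrix has independent isotropic sub-Gaussian columns, then its singular values are within $C(\sqrt n+s)$ of $\sqrt k$ with probability at least $1-2e^{-s^2}$ \cite[Theorem~4.6.1]{Ver}. This bounds $\Sigma-I$ and $A$. By a union bound, it also shows that every submatrix with $n$ columns has norm at most $C\sqrt{nL}$, which gives the rest of (i). The same argument applies to $A^j$ after rescaling the direction $o$.

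The Gaussian part of each column has covariance at least $\frac34\Pi$. Hence a given index is counted in (ii) with probability $O(r/\|\Pi x\|)$ and $O(r^2/\|\Pi x\wedge\Pi x'\|)$, respectively. We apply Chernoff's bound for dyadic $r\le4$ and for $x,x'$ in a net. The claims are trivial if $r\ge1$ or if the denominator is below $p^{-2}$. Otherwise, passing to the net changes $r$ and the denominator by bounded factors.
\end{proof}

Lemma~\ref{data} lets us use net arguments for averages that contain the factors $\sgn(\ip{a_i}x)$, provided $\|\Pi x\|\ge\eta$. By (ii) with $r=1/p$, only $\tO(n)$ of these signs are zero or change when $x$ moves to the net. By (i), these indices contribute $\tO(\eps^2)$ to an average of terms bounded by $C|\ip{a_i}q|$.

We also use Bernstein's inequality in the following form. If $T_1,\dots,T_p$ are i.i.d.\ with sub-exponential norm $O(1)$ and $\E T_1^2\le\nu$, then
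\begin{equation}\label{bern}
\Big|\frac1p\sum_iT_i-\E T_1\Big|\lesssim\eps\sqrt\nu+\eps^2\quad\text{with probability at least }1-p^{-C'n}.
\end{equation}
Indeed, splitting at $|T_1|=CL$ gives the moment condition $\E|T_1|^k\le Ck!\,(CL)^{k-2}(\nu+1/p)$ for $k\ge2$.

The next lemma describes the weights. Let $Q$ be the orthogonal projection onto the row space of $[g_1\cdots g_p]$, and put $\varpi_i=pQ_{ii}-\|g_i\|^2$. These numbers depend only on $g_1,\dots,g_p$.

\begin{lemma}\label{weights}
W.h.p., uniformly in $i$, we have $\omega_i=1+o(1)$, $\vartheta\varpi_i=\tO(\eps)$ and
\[
\omega_i=W\big(\vartheta(\|a_i\|^2-n)\big)-\vartheta\varpi_i+\tO(\vartheta\eps).
\]
\end{lemma}
\begin{proof}
Work in $\{e_1,o\}^\perp$. By rotational invariance, $\|g_i\|^2/\ip{g_i}{(\sum_{l\ne i}g_lg_l^T)^{-1}g_i}$ is a $\chi^2_{p-n+2}$ variable independent of $g_i$. The Sherman-Morrison formula then shows that $\|g_i\|^2/Q_{ii}$ is a $\chi^2_p$ variable. Hence w.h.p.\ $Q_{ii}\lesssim\eps^2$ and $\varpi_i=\tO(n/\sqrt p)$ for all $i$.

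Let $u=(B_i(1))_i$. Given $Q$, the variables $[Qu]_i$ and $[Qv]_i$ are sub-Gaussian with variance proxy $O(Q_{ii})$, so w.h.p.\ they are $\tO(\eps)$. The Gram matrix of $u-Qu$ and $v-Qv$ is then $p(I_2+\tO(\eps))$. The row space of $A$ is the orthogonal sum of the range of $Q$ and the span of these two vectors, and the projection onto it is $Y^TY/p$. Therefore
\[
\|{\bm y}_i\|^2=pQ_{ii}+u_i^2+v_i^2+\tO(\eps)=\|a_i\|^2+\varpi_i+\tO(\eps).
\]
Finally, w.h.p.\ $\vartheta\,|\|a_i\|^2-n|\le C\vartheta(\sqrt{nL}+L)=o(1)$ for all $i$, so the truncation in $W$ is inactive.
\end{proof}

We end this section with the algorithm. It is Algorithm~1 of \cite{YZP} with the fixed factors $\omega_i$ inserted. For $\phi(s)=s$, it is ManPPA with full steps, applied to $Y{\rm diag}(\omega)$.

\begin{algorithm}[h]
\caption{$\Alg$ for problem \eqref{P0}}\label{alg}
Draw $x^0$ uniformly from the unit sphere. For $k=0,1,\dots$:
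\begin{description}
\item[Step 1.] With $u_i^k=\omega_i\phi'(|[Y^Tx^k]_i|)$, compute
\begin{equation}\label{subp}
d^k=\argmin_{\ip{x^k}d=0}\ \sum_{i=1}^pu_i^k|[Y^T(x^k+d)]_i|+\frac1{2t}\|d\|^2.
\end{equation}
\item[Step 2.] Put $x^{k+1}=(x^k+d^k)/\|x^k+d^k\|$.
\end{description}
\end{algorithm}

As in \cite[Theorem~3.1]{YZP}, the strong convexity of \eqref{subp} and the concavity of $\phi$ give $f(x^k+d^k)\le f(x^k)-\|d^k\|^2/t$. Since $\|x^k+d^k\|\ge1$ and $\phi$ is nondecreasing, it follows for every $t>0$ that
\begin{equation}\label{descent}
f(x^{k+1})\le f(x^k)-\|d^k\|^2/t.
\end{equation}

\section{Stability of the flow of the sampling error}\label{sec3}

In this section we study the random vector field that moves the iterates while they are near the equator. Put $\omega_i^\circ=W(\vartheta(\|g_i\|^2-n))$ and $\chi_i(z)=\lambda_0z-\omega_i^\circ\psi(z)$. For $x\in B(o,\frac12)$, define
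\begin{align*}
X(x)&=\frac1p\sum_i\chi_i(\ip{a_i}x)a_i,\\
\Xi(x)&=\frac\vartheta{\eps p}\sum_i\varpi_iP_x\,\E[\psi(\ip{a_i}x)a_i\mid v_i,g_i],\\
N(x)&=\eps^{-1}P_x\big(X(x)-\E X(x)\big)+\Xi(x).
\end{align*}
In regime (I) we have $\omega_i^\circ=1$ and $\Xi=0$.

\subsection{Decomposition into scales}

Let
\[
N_j(x)=\E[N(x)\mid{\cal F}_j],\qquad\Delta_0=N_0,\qquad\Delta_j=N_j-N_{j-1}\quad(j\ge1).
\]
These fields are smooth. Indeed, put $\chi_{i,\rho}(z)=\E_Z\,\chi_i(z+\rho Z)$, $\sigma=\sigma_j$ and $\rho=\sigma\ip ox$. Then the conditional expectation of $\chi_i(\ip{a_i}x)P_xa_i$ given ${\cal F}_j$ is $H_i(a_i^j,x)$, where
\begin{equation}\label{H}
H_i(a,x)=P_x\big[\chi_{i,\rho}(\ip ax)\,a+\sigma\rho\,\chi_{i,\rho}'(\ip ax)\,o\big].
\end{equation}
The summands of $\Xi$ have the same form, with $\psi$ in place of $\chi_i$, $\sigma=1$ and $a=v_ie_1+g_i$.

Let $\delta=L^{-C_\delta}$ for a large constant $C_\delta$. For $0\le j\le J$, define the \emph{reference curve} $\gamma_j$ on $[0,\delta]$ by
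\[
\dot\gamma_j=\Pi N_j(\gamma_j),\qquad\gamma_j(0)=o,
\]
stopped if it reaches the boundary of $B(o,\frac18)$. This curve lies on the equator and is ${\cal F}_j$-measurable. It does not depend on $v$, because $\Pi N_j$ does not depend on $v$ on the equator. We call $\gamma_j$ \emph{regular} if it is not stopped and
\[
|s-s'|/L\le\|\gamma_j(s)-\gamma_j(s')\|\le p\,|s-s'|\qquad\forall s,s'\in[0,\delta].
\]

\begin{lemma}\label{scales}
W.h.p.\ the following statements hold for all $1\le j\le2J+1$ and both choices $\Phi\in\{\Delta_j,\ \sigma_jD\Delta_j\}$.
\begin{enumerate}[{\rm (i)}]
\item $\|\Phi\|\lesssim\sqrt{\sigma_j}$ on $B(o,\frac12)$.
\item If $\gamma=\gamma_{\min\{j-1,J\}}$ is regular, then for all intervals $I\subseteq[0,\delta]$ and all $c,c'\in B(0,\frac14)$,
\begin{align}
\Big\|\int_I\Phi(\gamma+c)\,ds\Big\|&\lesssim\sigma_j|I|^{1/2}+\eps|I|,\label{av0}\\
\Big\|\int_I[\Phi(\gamma+c)-\Phi(\gamma+c')]\,ds\Big\|&\lesssim\|c-c'\|\,|I|^{1/2}+\eps|I|.\label{av1}
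\end{align}
\item $\|\Delta_0\|+\|D\Delta_0\|\lesssim1$ and $\|N-N_{2J+1}\|\lesssim\eps$ on $B(o,\frac12)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix $j$ and write $\sigma=\sigma_j\ge\eps^2$. The function $\chi_i$ is a bounded multiple of $\sgn$ plus a Lipschitz function, and $\rho\in[\sigma/2,3\sigma/2]$. Hence for each $k\ge1$,
\[
|\chi_{i,\rho}(z)|\le C(1+|z|),\qquad|\chi_{i,\rho}^{(k)}(z)|\le C_k\sigma^{-k}\big(\sigma+e^{-z^2/(9\sigma^2)}\big).
\]
Also $\partial_\rho\chi_{i,\rho}=\rho\chi_{i,\rho}''$. For unit vectors $q_0,q_1,q_2$, let $R(a,x)=1+|\ip ax|+\sum_l|\ip a{q_l}|$. Differentiating \eqref{H}, we obtain for $r\in\{0,1,2\}$
\begin{equation}\label{env}
\big|\partial_o\ip{q_0}{D^rH_i(a,x)[q_1,\dots,q_r]}\big|\le C\sigma^{-r-1}\big(\sigma+e^{-\ip ax^2/(9\sigma^2)}\big)R(a,x)^{r+1},
\end{equation}
where $\partial_o$ is the derivative with respect to $a$ in the direction $o$.

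We condition on ${\cal F}_{j-1}$ and assume that $A^{j-1}$ satisfies Lemma~\ref{data}. This fixes $\gamma$. We have $a_i^j=a_i^{j-1}+\sqrt3\,\sigma Z_io$ with independent standard normal $Z_i$, and
\[
\Delta_j(x)=\frac1{\eps p}\sum_i\big(H_i(a_i^j,x)-\E[H_i(a_i^j,x)\mid{\cal F}_{j-1}]\big).
\]
We may truncate the $Z_i$ to $[-L,L]$. Both the probability that this changes some $Z_i$ and its effect on the expectations are smaller than every power of $1/p$. By \eqref{env}, the oscillation of $\sigma^r\ip{q_0}{D^rH_i(a_i^j,x)[q_1,\dots,q_r]}$ as a function of $Z_i$ is then
\begin{equation}\label{osc}
\lesssim\big(\sigma+{\bf1}\{|\ip{a_i^{j-1}}x|\le9L\sigma\}\big)\,R(a_i^{j-1},x)^{r+1}.
\end{equation}
In particular, $\Phi$ is $p^{O(1)}$-Lipschitz.

We prove \eqref{av0} and \eqref{av1} together. Write $\Phi=\sigma^rD^r\Delta_j$ with $r\in\{0,1\}$. Fix $I,c,c'$, and test $\Phi$ against fixed vectors $q_0,\dots,q_r$. If $c=c'$ there is nothing to prove in \eqref{av1}, and if $\|c-c'\|>\sigma$ it follows from \eqref{av0}. In the remaining case we let $q_{r+1}$ be the direction of $c'-c$. Put $\zeta=1$ for \eqref{av0} and $\zeta=\|c-c'\|/\sigma\le1$ for \eqref{av1}.

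Call a pair $(i,s)$ \emph{heavy} if $R(a_i^{j-1},\gamma(s)+c)>L$, and \emph{light} otherwise. This does not depend on the $Z_i$. By Lemma~\ref{data}(i), for each $s$ there are at most $4n$ heavy indices, and their values of $R^2$ sum to $\tO(n)$. Apply \eqref{osc} at $\gamma(s)+c$ and, for \eqref{av1}, separately at $\gamma(s)+c'$. Since $r\le1$, the heavy pairs contribute
\[
\lesssim\frac{n|I|}{\eps p}=\eps|I|.
\]

The light pairs contribute $(\eps p)^{-1}\sum_iT_i$, where the $T_i$ are independent and centered. We use \eqref{osc} with order $r$ for \eqref{av0}, and with order $r+1$ along the segment from $c$ to $c'$ for \eqref{av1}. This gives $|T_i|\lesssim\zeta\Lambda_i$, where
\[
\Lambda_i=\int_I\big(\sigma+{\bf1}\{|\ip{a_i^{j-1}}{\gamma(s)+c}|\le10L\sigma\}\big)ds.
\]
The points $\gamma(s)$ and $\gamma(s')$ are unit vectors in $B(o,\frac18)$, and $\|c\|\le\frac14$. Hence
\begin{align*}
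\|\Pi(\gamma(s)+c)\wedge\Pi(\gamma(s')+c)\|&=\|(\gamma(s)+\Pi c)\wedge(\gamma(s')-\gamma(s))\|\\
&\ge\tfrac12\|\gamma(s')-\gamma(s)\|\ge|s-s'|/(2L).
\end{align*}
Lemma~\ref{data}(ii) now yields
\[
\sum_i\Lambda_i^2\lesssim p\sigma^2|I|^2+\int_I\!\int_I\Big(n+p\min\Big\{\sigma,\frac{\sigma^2}{|s-s'|}\Big\}\Big)ds\,ds'\lesssim p\sigma^2|I|+n|I|^2.
\]
By Hoeffding's inequality, with probability at least $1-p^{-C'n}$ the light pairs contribute
\[
\lesssim\frac{\zeta\sqrt n}{\eps p}\big(\sqrt p\,\sigma|I|^{1/2}+\sqrt n\,|I|\big)=\zeta\big(\sigma|I|^{1/2}+\eps|I|\big).
\]
This proves (ii) for fixed parameters. We then divide by $|I|$ and apply the net argument, rounding $|I|$ upwards. The term $\eps$ absorbs the rounding errors.

The proof of (i) is the same, with a single point in place of the integral. The squared oscillations of the light terms sum to $\tO(p\sigma+n)$. This gives the bound $\tO(\sqrt\sigma+\eps)=\tO(\sqrt\sigma)$.

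We turn to (iii). At scales $\sigma\ge\frac12$, the tested summands \eqref{H} and their first derivatives are $O(R^2)$. So $\Xi$ and $D\Xi$ are $\tO(1)$ by Lemmas~\ref{data}(i) and~\ref{weights}. The same bound holds for $N_0-\Xi$ and its derivative, by \eqref{bern} and a net argument.

Finally, let $j=2J+1$. For a unit vector $q$, the quantity $\eps\ip q{N(x)-N_j(x)}$ is an average of centered i.i.d.\ sub-exponential variables. Conditional expectation is the best approximation in mean square, so their variance is at most
\[
\E\big\langle P_xq,\ \chi_i(\ip{a_i}x)a_i-\chi_i(\ip{a_i^j}x)a_i^j\big\rangle^2\lesssim\sigma_j\le4\eps^2.
\]
Here we used that $\ip{a_i}x$ and $\ip{a_i^j}x$ have different signs with probability $\tO(\sigma_j)$. Now \eqref{bern} and a net argument finish the proof.
\end{proof}

By Lemma~\ref{scales}(i), $\|\Delta_j(x)-\Delta_j(x')\|\lesssim\min\{\sigma_j^{1/2},\sigma_j^{-1/2}\|x-x'\|\}$. Summing over the scales, we get for $j\le2J+1$ and $x,x'\in B(o,\frac12)$
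\begin{equation}\label{holder}
\begin{gathered}
\|N_j(x)\|\lesssim1,\qquad\|N_j(x)-N_j(x')\|\lesssim\|x-x'\|^{1/2},\\
\|N(x)-N(x')\|\lesssim\|x-x'\|^{1/2}+\eps.
\end{gathered}
\end{equation}
We next check that the reference curves keep moving, and that the field along $\gamma_J$ has a very small component in the planted direction.

\begin{lemma}\label{regular}
If $C_\delta$ is large enough, then w.h.p.\ $\gamma_0,\dots,\gamma_J$ are regular, stay within $\tO(\delta)$ of $o$, and
\begin{equation}\label{e1}
\int_0^\delta|\ip{e_1}{N_J(\gamma_J(s))}|\,ds\lesssim\delta n^{-1/2}.
\end{equation}
\end{lemma}
\begin{proof}
Since $\psi$ and $\chi_i$ are odd, we have $\Xi(o)=0$ and $P_o\E X(o)=0$. So the initial velocity of $\gamma_j$ is
\[
S_j=\frac1{\sqrt{np}}\sum_ic_{ij}g_i,\qquad c_{ij}=\chi_{i,\sigma_j}\big(B_i(1-\sigma_j^2)\big).
\]
Condition on the $B_i$ and the norms $\|g_i\|$. The directions of the $g_i$ remain independent and uniform. Hence $\|S_0\|^2$ has conditional mean $\nu=(np)^{-1}\sum_ic_{i0}^2\|g_i\|^2$ and conditional variance at most $2\nu^2/(n-2)$. Since $\lambda_0>0$ and $\psi$ is bounded, w.h.p.\ a constant fraction of the indices satisfy $|c_{i0}|\ge1$ and $\|g_i\|^2\ge n/2$. Thus $\|S_0\|\ge2c_0$ w.h.p., for some constant $c_0>0$.

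Given ${\cal F}_0$, let $q=S_0/\|S_0\|$. Then $\ip q{S_j-S_0}$ is a martingale with variance at most $C(np)^{-1}\sum_i\ip{g_i}q^2=O(1/n)$. By Doob's inequality, w.h.p.\ $\|S_j\|\ge c_0$ for all $j$. By \eqref{holder}, $\gamma_j$ stays within $\tO(\delta)$ of $o$, and $\dot\gamma_j=S_j+\tO(\sqrt\delta)$. So $\gamma_j$ is regular when $C_\delta$ is large.

For $x=\gamma_J(s)$, formula \eqref{H} gives $\ip{e_1}{N_J(x)}=(np)^{-1/2}\sum_iv_ic_i(s)$, where
\[
|c_i(s)|\le C(1+|\ip{a_i^J}x|+\vartheta|\varpi_i|).
\]
The functions $c_i$ are independent of $v$, and w.h.p.\ $\sup_s\sum_ic_i(s)^2=O(p)$. On that event, the expectation over $v$ of the left side of \eqref{e1} is $O(\delta n^{-1/2})$. Markov's inequality gives \eqref{e1}.
\end{proof}

\subsection{Perturbations that vary in time}

For a continuous path $h$ on an interval $[0,s_*]$ with $s_*\le\delta$, define
\[
\|h\|_*=\|h(0)\|+\sup\Big(\sum_l\|h(s_{l+1})-h(s_l)\|^2\Big)^{1/2},
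\]
where the supremum is over all partitions. This is a norm. It is at least $\sup\|h\|$, and at most $\|h(0)\|$ plus the total variation of $h$. We write $\int_0^\cdot F$ for the path $s\mapsto\int_0^sF$. The following deterministic lemma passes from constant shifts to paths.

\begin{lemma}\label{sewing}
Let $\Phi(s,c)$ be continuous and $p^{O(1)}$-Lipschitz in $c$, where $c$ ranges over a subset ${\cal C}$ of a Euclidean space. Suppose that for some $\nu>0$, all intervals $I\subseteq[0,\delta]$ and all $c,c'\in{\cal C}$,
\begin{align*}
\Big\|\int_I\Phi(s,c)\,ds\Big\|&\lesssim\nu|I|^{1/2},\\
\Big\|\int_I[\Phi(s,c)-\Phi(s,c')]\,ds\Big\|&\lesssim\|c-c'\||I|^{1/2}+\nu|I|.
\end{align*}
Then every continuous path $c(\cdot)$ in ${\cal C}$ satisfies $\|\int_0^\cdot\Phi(s,c(s))\,ds\|_*\lesssim\sqrt\delta\,(\nu+\|c\|_*)$.
\end{lemma}
\begin{proof}
Fix $I$ and divide it into $2^k$ equal parts. Let $c_k$ be obtained by freezing $c$ at the left endpoint of each part, and let $F_k=\int_I\Phi(s,c_k(s))\,ds$. Then $\|F_0\|\lesssim\nu|I|^{1/2}$. On each part at level $k+1$, the difference $c_{k+1}-c_k$ is either zero or the increment of $c$ over the preceding part. By the Cauchy-Schwarz inequality,
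\[
\|F_{k+1}-F_k\|\lesssim|I|^{1/2}\|c\|_*+\nu|I|.
\]
In the same way, the Lipschitz bound shows that $F_k$ is within $p^{O(1)}2^{-k/2}|I|\,\|c\|_*$ of $\int_I\Phi(s,c(s))\,ds$. We take $k$ to be a large multiple of $L$ and add these estimates, which gives
\[
\Big\|\int_I\Phi(s,c(s))\,ds\Big\|\lesssim|I|^{1/2}(\nu+\|c\|_*).
\]
It remains to square this and sum over the intervals of a partition.
\end{proof}

We can now prove the main result of this section. The path $\gamma$ in it may depend on the data in any way.

\begin{theorem}[Lipschitz stability after integration]\label{stable}
If $C_\delta$ is large enough, then w.h.p.\ every Lipschitz path $\gamma:[0,s_*]\to B(o,\frac18)$ with $s_*\le\delta$ satisfies
\[
\Big\|\int_0^\cdot\big[N(\gamma)-N_J(\gamma_J)\big]\,ds\Big\|_*\lesssim\sqrt\delta\,\big(\eps+\|\gamma-\gamma_J\|_*\big).
\]
\end{theorem}
\begin{proof}
We work on the events of Lemmas~\ref{scales} and~\ref{regular}. Write ${\cal I}_j(\gamma)=\int_0^\cdot\Delta_j(\gamma)\,ds$. We claim that there is $\Theta=\tO(\sqrt\delta)$ such that, for all Lipschitz paths $\gamma,\gamma'$ in $B(o,\frac18)$,
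\begin{align}
\|{\cal I}_j(\gamma)\|_*&\le\Theta\big(\sigma_j+\eps+\|\gamma-\gamma_{\min\{j-1,J\}}\|_*\big)&&(1\le j\le2J+1),\label{size}\\
\|{\cal I}_j(\gamma)-{\cal I}_j(\gamma')\|_*&\le\Theta\|\gamma-\gamma'\|_*&&(0\le j\le J),\label{lip}
\end{align}
where for $j\ge1$ we assume in \eqref{lip} that $\|\gamma'-\gamma_{j-1}\|_*\le\sigma_j$.

The bound \eqref{size} follows from Lemmas~\ref{scales}(ii) and~\ref{sewing}. For $j=0$, \eqref{lip} follows from Lemma~\ref{scales}(iii). Let $1\le j\le J$, so that $\sigma_j\ge\eps$. If $\|\gamma-\gamma'\|_*\ge\sigma_j$, then \eqref{lip} follows by applying \eqref{size} to both paths and enlarging $\Theta$ by a constant factor.

Suppose instead that $\|\gamma-\gamma'\|_*<\sigma_j$. By Lemma~\ref{scales}(ii), the function
\[
\Phi(s,(c,h))=D\Delta_j(\gamma_{j-1}(s)+c)\,h,\qquad\|c\|\le\tfrac14,\quad\|h\|\le\sigma_j,
\]
satisfies the hypotheses of Lemma~\ref{sewing} with $\nu=\sigma_j$. Since it is linear in $h$, we conclude that
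\[
\Big\|\int_0^\cdot D\Delta_j(\gamma_{j-1}+c)\,h\,ds\Big\|_*\lesssim\sqrt\delta\,\|h\|_*
\]
for all paths $h$ and all paths $c$ in $B(0,\frac14)$ with $\|c\|_*\le2\sigma_j$. Take $h=\gamma-\gamma'$ and $c=\gamma'+\lambda h-\gamma_{j-1}$, and integrate over $\lambda\in[0,1]$. This proves \eqref{lip}.

Choose $C_\delta$ so that $(J+1)\Theta\le1/8$. We show by induction that
\begin{equation}\label{cauchy}
\|\gamma_j-\gamma_{j-1}\|_*\le\sigma_j/2\qquad(1\le j\le J).
\end{equation}
If this holds for the indices below $j$, then $\|\gamma_{j-1}-\gamma_{l-1}\|_*\le\sigma_l$ for $1\le l<j$. So \eqref{lip} applies at every level $l<j$ with $\gamma'=\gamma_{j-1}$. Thus
\begin{align*}
\|\gamma_j-\gamma_{j-1}\|_*&\overset{\rm(a)}\le\|{\cal I}_j(\gamma_j)\|_*+\sum_{l<j}\|{\cal I}_l(\gamma_j)-{\cal I}_l(\gamma_{j-1})\|_*\\
&\overset{\rm(b)}\le2\Theta\sigma_j+(j+1)\Theta\|\gamma_j-\gamma_{j-1}\|_*,
\end{align*}
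where (a) uses the equations defining the two curves, and (b) uses \eqref{size} and \eqref{lip}. This gives \eqref{cauchy}.

In particular, $\|\gamma_J-\gamma_{j-1}\|_*\le\sigma_j$ for $1\le j\le J$. Now write
\[
N(\gamma)-N_J(\gamma_J)=\sum_{j=0}^J\big[\Delta_j(\gamma)-\Delta_j(\gamma_J)\big]+\sum_{j=J+1}^{2J+1}\Delta_j(\gamma)+(N-N_{2J+1})(\gamma).
\]
We bound the integrals of the three terms by \eqref{lip}, \eqref{size} and Lemma~\ref{scales}(iii), respectively. Since $\sigma_j<\eps$ for $j>J$, the theorem follows.
\end{proof}

\section{Exact recovery and the number of iterations}\label{sec4}

We follow the iterates in the coordinates of $A$. Let
\[
\xi^k=\Sigma^{-1/2}x^k,\qquad\hat d^k=\Sigma^{-1/2}d^k,\qquad w^k=\xi^k/\|\xi^k\|,\qquad m_k=w^k_1.
\]
Then $Y^Tx^k=A^T\xi^k$ and $\|\xi^k\|=1+\tO(\eps)$. Also, $x^k=\pm x^*$ if and only if $\Pi\xi^k=0$. Write $G(\xi,\xi')$ for any vector of the form
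\[
\frac1p\sum_i\omega_i\phi'(|\ip{a_i}\xi|)\,s_ia_i,\qquad s_i\in\partial|\cdot|(\ip{a_i}{\xi'}).
\]
After multiplication by $\Sigma^{1/2}/p$, the optimality condition of \eqref{subp} says that for some such vector
\begin{equation}\label{opt}
\tau^{-1}\Sigma\hat d^k+G(\xi^k,w^{k+1})=\lambda\Sigma\xi^k,\qquad\lambda=\ip{G(\xi^k,w^{k+1})}{\xi^k}.
\end{equation}
By Lemma~\ref{data}(i), we always have $G=O(1)$, $\lambda=O(1)$ and $\hat d^k=O(\tau)$.

\subsection{One iteration near the equator}

We first compare $G$ with its expectation and with the field $N$.

\begin{lemma}\label{GN}
W.h.p.\ the following statements hold for all unit vectors $w,w'$ and all $\alpha\in[\frac12,2]$, where $G$ and $\bar G$ are evaluated at $(\alpha w,w')$.
\begin{enumerate}[{\rm (i)}]
\item If $\|\Pi w'\|\ge\eta$, then $G=\bar G+\tO(\eps)$.
\item If $w,w'\in B(o,\frac18)$ and $r=\|w'-w\|$, then
\[
P_w\big[\lambda_0\Sigma w-G+\bar G\big]=\eps N(w)+\tO\big(\eps(\sqrt r+|\alpha-1|+n^{-1/2})\big).
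\]
\end{enumerate}
\end{lemma}
\begin{proof}
Split $\omega_i$ into the three terms of Lemma~\ref{weights}. The third term contributes $\tO(\vartheta\eps)$ to $G$, and the second contributes $\tO(\eps)$. The first gives an i.i.d.\ average. Its mean is $\bar G+O(1/p)$, since the truncation in $W$ is active with probability smaller than every power of $1/p$. So \eqref{bern} and a net argument give (i).

For (ii), let $q$ be a unit vector. The variables
\[
\big[W(\vartheta(\|a_i\|^2-n))\,\phi'(\alpha|\ip{a_i}w|)\sgn(\ip{a_i}{w'})-\omega_i^\circ\psi(\ip{a_i}w)\big]\ip{a_i}q
\]
are i.i.d.\ and sub-Gaussian, with second moment $\tO(\vartheta^2+|\alpha-1|^2+r+1/p)$. We apply \eqref{bern} and a net argument, and use \eqref{small} and $P_w\Sigma w=P_w(\Sigma-I)w$. If $\omega_i$ is replaced by its first term, this shows that the left side of (ii) equals $P_w(X-\E X)(w)$ up to the stated error.

It remains to compare $\eps\Xi(w)$ with
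\[
\frac\vartheta p\sum_i\varpi_i\,\phi'(\alpha|\ip{a_i}w|)\,s_iP_wa_i.
\]
If $s_i\ne\sgn(\ip{a_i}w)$, then $|\ip{a_i}w|\le|\ip{a_i}{w'-w}|$. By Lemma~\ref{data}, this happens for $\tO(n+pr)$ indices. By the Cauchy-Schwarz inequality, replacing $\phi'(\alpha|\ip{a_i}w|)s_i$ by $\psi(\ip{a_i}w)$ therefore costs $\tO(\eps(\sqrt r+\eps+|\alpha-1|))$. Given $v$ and the $g_i$, the resulting sum has mean $\eps\Xi(w)$ and independent terms. Tested against $q$, these terms are sub-Gaussian with variance proxies summing to $\tO(\eps^2/p)$. Hoeffding's inequality and a net argument bound the deviation by $\tO(\eps^2)$.
\end{proof}

The next lemma shows that an iteration is close to an Euler step for the sum of the drift and the sampling error.

\begin{lemma}\label{step}
There is a constant $m_*>0$ for which the following holds w.h.p. Suppose that $w^k\in B(o,\frac1{16})$ and $|m_k|\le2m_*$, and put $\mu=|m_k|+n^{-1/2}$. Then $w^{k+1}\in B(o,\frac18)$, $\|w^{k+1}-w^k\|\lesssim\mu^2$, and
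\[
w^{k+1}-w^k=\beta\big[b(m_k)e_1+\eps N(w^k)+O(\mu|b(m_k)|)+\tO(\mu\eps)\big].
\]
\end{lemma}
\begin{proof}
Write $w=w^k$, $w'=w^{k+1}$, $\alpha=\|\xi^k\|$, $b=b(m_k)$ and $r=\|w'-w\|$. After division by $p$, the objective of \eqref{subp} is $\tau^{-1}$-strongly convex on the tangent space, and $P_{x^k}\Sigma^{-1/2}G(\alpha w,w)$ is a subgradient at $0$. By Lemmas~\ref{GN}(i) and~\ref{pop}(ii), $G(\alpha w,w)$ is a bounded multiple of $w$ up to an error $O(|b|)+\tO(\eps)$. Since $\Sigma^{-1/2}w=x^k+\tO(\eps)$, we obtain
\begin{equation}\label{dbound}
\|d^k\|\le\tau\big(O(|b|)+\tO(\eps)\big).
\end{equation}
Next, $w'$ is the direction of $\alpha w+\hat d^k$, so
\begin{equation}\label{retr}
w'-w=P_w\hat d^k+\|d^k\|\big(O(\|d^k\|)+\tO(\eps)\big).
\end{equation}
Thus $r$ also satisfies the bound \eqref{dbound}, and $r\le1/16$ if $m_*$ is small. By \eqref{small}, both $|b|$ and $\tau\eps$ are $O(\mu^2)$. Hence $r\lesssim\mu^2$.

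Let $\approx$ denote equality up to $O(\mu|b|)+\tO(\mu\eps)$. The bounds above give $r\mu\approx0$ and $r^{3/2}\approx0$. We also have $P_w\Sigma w=\tO(\eps)$, and $\lambda=\lambda_0+\tO(\mu)$ by Lemmas~\ref{GN}(i) and~\ref{pop}(ii). Applying $P_w$ to \eqref{opt}, we find
\begin{align*}
\tau^{-1}(w'-w)&\overset{\rm(a)}\approx P_w\big[\lambda_0\Sigma w-G+\bar G\big]-P_w\bar G\\
&\overset{\rm(b)}\approx\eps N(w)+be_1-\ell\sqrt{2/\pi}\,(w'-w),
\end{align*}
where (a) uses \eqref{dbound} and \eqref{retr}, and (b) uses Lemmas~\ref{GN}(ii) and~\ref{pop}(ii). Solving for $w'-w$ completes the proof.
\end{proof}

\subsection{Escape from the equator}

\begin{proposition}\label{escape}
Let $m_*$ be a small enough constant and $C_*$ a large enough one. W.h.p.\ there is an index $k_*$ such that $m_{k_*}\ge m_*/2$ and $|m_k|\le1/2$ for all $k\le k_*$. Moreover,
\[
k_*=\frac{1+o(1)}{2\beta\kappa\,(x_1^0)^2}\ \ \text{in regime {\rm (I)}},\qquad k_*=O(nL^2)\ \ \text{in regime {\rm (II)}}.
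\]
\end{proposition}
\begin{proof}
W.h.p.\ $L^{-1}n^{-1/2}\le x_1^0\le n^{-1/4}$. Since $w^0=x^0+\tO(\eps)$ and $C_*$ is large, we have $m_0=(1+o(1))x_1^0$ and $\|w^0-o\|\le2m_0$. We fix $C_\delta$ so large that all factors $\tO(\sqrt\delta)$ below are at most $L^{-2}$. Then $\tO(\sqrt\delta)\,n^{-1/2}=o(m_0)$.

Put $s_k=k\beta\eps$ and
\[
M_k=m_0+\beta\sum_{l<k}b(m_l).
\]
Let $\gamma$ and $M$ be the piecewise linear paths with $\gamma(s_k)=w^k$ and $M(s_k)=M_k$. Suppose that $M_k\le m_*$, that $s_{k+1}\le\delta$, and that
\begin{equation}\label{ind}
w^l\in B(o,\tfrac1{16}),\qquad M_l/2\le m_l\le2M_l\qquad(0\le l\le k).
\end{equation}
Note that \eqref{ind} holds for $k=0$. We show that it extends to $l=k+1$.

Under these assumptions $M_0\le\dots\le M_{k+1}\le2M_k$. By Lemma~\ref{step} and the equation for $\gamma_J$, on $[0,s_{k+1}]$ we have
\begin{equation}\label{compare}
\gamma-\gamma_J=(w^0-o)+(M-m_0)e_1+\int_0^\cdot\big[N(\gamma)-N_J(\gamma_J)\big]ds+{\cal R}.
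\end{equation}
The remainder ${\cal R}$ starts at $0$ and collects three terms:
\begin{itemize}
\item the errors in Lemma~\ref{step};
\item the integrals of $N(w^l)-N(\gamma(s))$ over $[s_l,s_{l+1}]$, whose integrands are $\tO(m_l+n^{-1/2})$ by \eqref{holder} and Lemma~\ref{step};
\item the integral of $\ip{e_1}{N_J(\gamma_J)}e_1$, which is bounded in \eqref{e1}.
\end{itemize}
Its total variation is therefore at most
\[
O(M_k+n^{-1/2})M_{k+1}+\tO(\delta)(M_k+n^{-1/2})=\big(O(M_k)+o(1)\big)M_{k+1}.
\]
We take norms in \eqref{compare} and apply Theorem~\ref{stable} to obtain
\[
\|\gamma-\gamma_J\|_*\le\big(2+O(M_k)+o(1)\big)M_{k+1}+L^{-2}\|\gamma-\gamma_J\|_*.
\]
Hence $\|\gamma-\gamma_J\|_*\le3M_{k+1}$ when $m_*$ is small. In particular, $w^{k+1}\in B(o,\frac1{16})$, and the integral in \eqref{compare} is $o(M_{k+1})$. Since $\gamma_J$ lies on the equator, the first coordinate of \eqref{compare} gives
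\begin{equation}\label{track}
m_{k+1}=M_{k+1}\big(1+O(M_k)+o(1)\big),
\end{equation}
uniformly in $k$. This extends \eqref{ind}.

As long as the induction runs, \eqref{track} gives $M_{l+1}-M_l=\beta b(M_l)(1+O(M_l)+o(1))$. In particular, $M_{l+1}/M_l=1+O(M_l^2+\vartheta)$. Summing over $l$, we get
\begin{equation}\label{time}
\beta k=\int_{m_0}^{M_k}\frac{1+O(m)+o(1)}{b(m)}\,dm.
\end{equation}
The right side is $O(m_0^{-2})=O(nL^2)$ in regime (I), and $O(\vartheta^{-1}\log(1/m_0))=O(\sqrt nL^2)$ in regime (II). By \eqref{regimes}, the condition $s_{k+1}\le\delta$ is therefore automatic when $C_*$ is large. So the induction reaches the first index $k_*$ with $M_{k_*}>m_*$. The estimates for $k_*$ follow from \eqref{time}, because $b(m)=\kappa m^3$ in regime (I) and $\beta^{-1}=O(\sqrt n)$ in regime (II).
\end{proof}

\subsection{Termination at the planted vector}

Once $|m_k|$ is bounded away from zero, uniform laws of large numbers are enough.

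\begin{proposition}\label{finish}
W.h.p.\ the following holds. If $|m_k|\ge m_*/2$ for some $k$, then after $O(1/\tau)$ further iterations the sequence is constant and equal to $x^*$ or $-x^*$.
\end{proposition}
\begin{proof}
We first show that there are constants $\eta,c>0$ such that
\begin{equation}\label{land}
\|\Pi\xi^k\|\le\eta\quad\Longrightarrow\quad\|\Pi\xi^{k+1}\|\le\max\{0,\ \|\Pi\xi^k\|-c\tau\}.
\end{equation}
By symmetry assume $\xi_1^k>0$, so that $\xi^k=e_1+O(\eta)$. Let $\xi'=\xi^k+\hat d^k$ and $q=\Pi\xi'$. From $\ip{\Sigma\xi^k}{\xi'}=1$ and $\xi'=O(1)$ we get $\xi_1'=1+O(\eta)>0$. The multipliers in \eqref{opt} satisfy $s_i\in\partial|\cdot|(v_i\xi_1'+\ip{a_i}q)$. Thus $s_i\ip{a_i}q=|\ip{a_i}q|$ if $v_i=0$. If $v_i\ne0$, then $s_i\ip{a_i}q\ge\sgn(v_i)\ip{a_i}q$ by monotonicity. It follows that
\begin{align*}
\ip Gq&\overset{\rm(a)}\ge\frac1p\sum_i\phi'(|v_i|)\,s_i\ip{a_i}q-O(\eta)\|q\|\\
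&\ge\frac1p\sum_i\big[\ell\,{\bf1}\{v_i=0\}|\ip{a_i}q|+\psi(v_i)\ip{a_i}q\big]-O(\eta)\|q\|\\
&\overset{\rm(b)}\ge\big(\ell\sqrt{2/\pi}\;\Prob(V=0)-O(\eta)\big)\|q\|,
\end{align*}
where (a) uses $\omega_i=1+o(1)$, the Lipschitz continuity of $\phi'$ and Lemma~\ref{data}(i), and (b) holds uniformly over $q\perp e_1$ by \eqref{bern} and a net argument.

Now take the inner product of \eqref{opt} with $q$. We have $\lambda\ip{\Sigma\xi^k}q=O(\eta)\|q\|$ and $(\Sigma-I)\hat d^k=o(\tau)$. For small $\eta$ we therefore obtain
\[
-c\tau\|q\|\ge\ip{\hat d^k}q=\ip{q-\Pi\xi^k}q\ge\|q\|\big(\|q\|-\|\Pi\xi^k\|\big).
\]
As $\xi^{k+1}=\xi'/\|x^k+d^k\|$, this proves \eqref{land}. So from any iterate with $\|\Pi\xi^k\|\le\eta$, the algorithm reaches $\pm x^*$ in $O(1/\tau)$ steps. It then stays there, because the sign of $\xi_1^k$ is preserved.

It remains to reach such an iterate. By \eqref{bern}, a net argument and Lemma~\ref{weights}, we have $f(x^l)/p={\cal E}(m_l)+o(1)$ uniformly in $l$. The function ${\cal E}$ is strictly decreasing on $[0,1]$, so \eqref{descent} gives $|m_l|\ge m_*/4$ for all $l\ge k$.

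Consider such an $l$ with $\|\Pi\xi^l\|>\eta$, and suppose that $\|d^l\|\le c_1\tau$ for a small constant $c_1$. Then \eqref{opt} gives $\|P_{w^l}G\|\le2c_1+o(1)$. On the other hand, Lemmas~\ref{GN}(i) and~\ref{pop}(i) give
\[
\|P_{w^l}G\|\ge|{\cal E}'(m_l)|\,\|\Pi w^l\|-O(c_1^{1/3})-o(1).
\]
By admissibility, the first term on the right is bounded below by a positive constant. This is a contradiction when $c_1$ is small. Hence, by \eqref{descent}, each such iteration decreases $f/p$ by at least $c_1^2\tau$. Since $0\le f/p\le C$, there are $O(1/\tau)$ of them.
\end{proof}

We are now ready to state the main result.

\begin{theorem}[Exact recovery from a random initial point]\label{main}
Let $(V,\phi)$ be admissible and let $Y$ follow Definition~\ref{model}. Run Algorithm~\ref{alg} with $t=\tau/p$. There is a constant $C_*$ such that, in either regime of \eqref{regimes}, the following holds with probability tending to one as $n\to\infty$. There is a first index $K$ for which $Y^Tx^K$ is a multiple of the planted vector $v$, and $x^k=x^K$ for all $k\ge K$. Moreover:
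\begin{enumerate}[{\rm (I)}]
\item If $\vartheta=0$, $\tau>0$ is fixed and $p\ge n^3(\log p)^{C_*}$, then
\[
K=(1+o(1))\,\frac{1/\tau+\ell\sqrt{2/\pi}}{2\kappa\,\ip{x^0}{x^*}^2},
\]
with $\kappa$ as in \eqref{kappa}. In particular, $K/n$ converges in law to $(2\beta\kappa Z^2)^{-1}$.
\item If $\vartheta=1/(\sqrt n\log p)$, $\tau=n^{-1/2}$ and $p\ge n^2(\log p)^{C_*}$, then $K=O(n\log^2p)$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Propositions~\ref{escape} and~\ref{finish} and by \eqref{land}, we have $k_*\le K\le k_*+O(1/\tau)$, and the sequence is constant from $K$ on. Since $x^*$ is the direction of $\Sigma^{1/2}e_1$, we have $\ip{x^0}{x^*}=x_1^0+\tO(\eps)=(1+o(1))x_1^0$. Finally, $n(x_1^0)^2$ converges in law to $Z^2$.
\end{proof}

The stepsizes allowed in \cite{YZP} correspond to $\tau\in(0,2/\ell)$, so regime (I) includes every fixed such choice. For ManPPA and a Bernoulli-Gaussian vector of density $\theta$, the limit law of $K/n$ is that of
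\[
\frac\theta{1-\theta}\Big(1+\frac{\sqrt{\pi/2}}\tau\Big)\frac1{Z^2}.
\]

The theorem also determines how much a concave penalty can shorten the run. For given $V$, $\ell$ and $\tau$, the number of iterations in regime (I) is asymptotically inversely proportional to
\[
\int_0^\infty\phi'(s)(3s-s^3)e^{-s^2/2}\,ds.
\]
This integral equals $\ell$ when $\phi$ is linear. Since $0\le\phi'\le\ell$, it is at most $\ell(1+2e^{-3/2})$, and this value is approached by smoothings of $\ell\min\{s,\sqrt3\}$. So the supremum, over all penalties with the same slope at zero, of the asymptotic speedup of $\Alg$ over ManPPA is exactly $1+2e^{-3/2}\approx1.446$.

\end{document}
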